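# Optimal Rates for Shallow Multi-Input Neural Operators in Sobolev Spaces, and a Depth Separation Beyond Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much depth branch–trunk ReLU networks need in order to approximate Lipschitz multi-input operators, with output error in Sobolev norms. On Sobolev balls, subnetworks with one hidden layer attain a rate that no depth can improve. On arbitrary subsets of Sobolev balls with metric entropy of order $\varepsilon^{-Q}$, one hidden layer attains the optimal rate $(\log N)^{-1/Q}$ up to a power of $\log\log N$, where $N$ is the network size. The Sobolev hypothesis cannot be dropped. For every $Q>2$ we construct a compact class with entropy $O(\varepsilon^{-Q})$ on which deep networks attain the exponent $1/Q$, while shallow networks with polynomially bounded weights cannot exceed $2/Q^2$. An upper bound shows that this quadratic loss is of the right order.

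## 1 Introduction

Neural operators are trained surrogates for maps between function spaces, such as the map from the data of a PDE to its solution. The data often consist of several functions. For
$$-\Delta u+au=f,\qquad u|_{\partial\Omega}=g,$$
the solution is $u=\mathcal G(a,f,g)$, and the three arguments may differ in dimension and smoothness. A standard model [1, 11] for an operator on $\prod_{i=1}^\lambda\mathcal X_i$ is
$$\mathcal G_\theta(f_1,\dots,f_\lambda)(x)=\sum_{s_1=1}^{J_1}\cdots\sum_{s_\lambda=1}^{J_\lambda}\sum_{p=1}^Pe_{s_1,\dots,s_\lambda,p}\prod_{i=1}^\lambda\mathcal B_{i,s_i}(\mathcal D_{m_i}f_i)\,\mathcal T_p(x),\tag{1}$$
with sampling maps $\mathcal D_{m_i}$, branch networks $\mathcal B_{i,s}$ and trunk networks $\mathcal T_p$.

Yang, Zhang, Zhu, Liao and Liu [22] analyzed (1) when $\mathcal X_i$ is bounded in $W^{n_i,\infty}([-1,1]^{d_i})$ and $\mathcal G$ is Lipschitz for the $W^{k_i,\infty}$ norms. Up to powers of $\log\log N$, their error is $(\log N)^{-\min_i(n_i-2k_i)/d_i}$, and their branch depth grows as a power of the inverse accuracy. They ask whether $2k_i$ can be reduced to $k_i$, and leave more structured input classes to future work. We determine how far the rate and the depth can be improved together.

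**Theorem 1 (Informal Sobolev result).** *One hidden layer in each subnetwork gives the error $O((\log N)^{-\min_i(n_i-k_i)/d_i})$. On Sobolev balls, no depth does better. If the $\mathcal X_i$ are arbitrary subsets of Sobolev balls whose largest entropy has order $\varepsilon^{-Q}$, the optimal exponent is $1/Q$, and one hidden layer attains it.*

The second assertion is the harder one. A class of small entropy can require far more sensors than its entropy suggests. A deep network locates an input by taking a maximum over all sensors, which a shallow network cannot do cheaply. We instead inspect random sets of sensors in several rounds. In each round only a few inspected values deviate from the current estimate, so a short inclusion–exclusion formula replaces the maximum.

The number of rounds is logarithmic in the number of sensors. Sobolev regularity keeps this number small. Without it, depth changes the exponent.

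**Theorem 2 (Informal depth separation).** *For each $Q>2$ there is a compact class in $C[-1,1]$ with entropy $O(\varepsilon^{-Q})$ on which deep networks attain the rate $(\log N)^{-1/Q}$, but shallow networks with polynomially bounded weights approximate $f\mapsto\|f\|_\infty$ no better than $(\log N)^{-2/Q^2-o(1)}$.*

Precise statements appear in Section 3, and Section 4 gives a consequence for Sobolev training.

### Related Work

The universal approximation theorems [4, 1] use one hidden layer. For shallow networks and Lipschitz functionals, Mhaskar and Hahm [17] obtained a rate of the form $(\log N/\log\log N)^{-n/d}$, and a lower bound without the iterated logarithm. The same factor appears in the deep constructions [15, 21, 22]. Theorem 3 removes it for shallow ReLU networks on $W^{n,\infty}$ balls.

The role of entropy for unrestricted models is known. Lanthaler [14] derives bit lower bounds from it. Liu and Shen [16] study general compact input sets and derive parameter lower bounds from packings. Our statements about deep networks use standard arguments and are included for comparison. The new results are the upper and lower bounds for shallow networks.

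Depth separations such as [8, 6, 20] concern individual functions in high dimension. Theorem 5 gives a single functional that is harder for shallow networks than the entire Lipschitz class is for deep ones. Theorem 4 excludes such a gap in the exponent inside a Sobolev ball.

Several tools are borrowed. Step 1 follows the suggestion in [22] to reconstruct locally. Step 2 uses random $\varepsilon$-nets [10], in the spirit of Clarkson's sampling method [5]. Step 3 is Fourier sampling [2, 19]. The lower bound adapts the Nisan–Szegedy argument for the approximate degree of OR [18]. Adding auxiliary variables to pass from degree bounds to depth-two bounds goes back to [13].

## 2 Preliminaries

### 2.1 Notations

Let $\Omega_i=[-1,1]^{d_i}$, $\sigma(t)=\max\{0,t\}$ and $h(t)=\sigma(1-|t|)$. The hat function $h$ is a characteristic function: if $\omega$ has density $(1-\cos\omega)/(\pi\omega^2)$, then
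$$h(t)=\mathbb E e^{\mathrm i\omega t},\qquad \mathbb P(|\omega|>B)\le 2/B.\tag{2}$$
As in [22], $\mathcal D_m$ samples a function on the tensor grid with nodes $\cos((j+\frac12)\pi/(m+1))$, $0\le j\le m$.

Constants $c,C>0$ may change between occurrences. They depend on the fixed problem data, but not on accuracies, network sizes or sample sizes. Rates are asserted for all sufficiently large $N$.

### 2.2 Problem Setting and Assumptions

Fix $\ell\in\{0,1\}$ and integers $k_i\ge0$, and write $\|\cdot\|_i$ for the norm of $W^{k_i,\infty}(\Omega_i)$. Each $\mathcal X_i$ is a nonempty set of continuous functions, totally bounded in this norm. Its entropy $H_i(\varepsilon)$ is the logarithm of the least number of $\varepsilon$-balls, centered in $\mathcal X_i$, that cover it. Put $\mathcal X=\prod_i\mathcal X_i$.

**Assumption 1.** For all $f,g\in\mathcal X$,
$$\|\mathcal G(f)-\mathcal G(g)\|_{W^{\ell,\infty}(\Omega_{\lambda+1})}\le\sum_i\|f_i-g_i\|_i,\qquad\|\mathcal G(f)\|_{W^{\ell+1,\infty}(\Omega_{\lambda+1})}\le1.$$
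We denote the class of these operators by $\mathfrak G$.

**Assumption 2.** Each $\mathcal X_i$ is bounded in $W^{n_i,\infty}(\Omega_i)$ for an integer $n_i>k_i$.

Under Assumption 2, an operator satisfying Assumptions 1–3 of [22] with $n_{\lambda+1}>\ell$ is a constant multiple of a member of $\mathfrak G$. This holds for all growth exponents $\alpha_i$ and all $\beta_i\le n_i$ in those assumptions. We do not need $\mathcal G$ to be defined outside $\mathcal X$.

### 2.3 Neural network architecture

A ReLU operator (1) has *size at most $N$* if $N$ bounds the ranks, the number of sensors per input, the number of neurons per subnetwork, and the absolute values of all parameters. It then has at most $N^C$ parameters, so our upper bounds also hold in terms of the total parameter count. The construction in [22] also has polynomially bounded weights.

The operator is *shallow* if every branch and trunk network has one hidden layer. Define
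$$E_N^{\rm sh}=\sup_{\mathcal G\in\mathfrak G}\ \inf_{\theta}\ \sup_{f\in\mathcal X}\|\mathcal G(f)-\mathcal G_\theta(f)\|_{W^{\ell,\infty}},$$
where the infimum is over shallow operators of size at most $N$. Define $E_N^{\rm deep}$ by allowing all depths, so that $E_N^{\rm deep}\le E_N^{\rm sh}$.

## 3 Approximation Error

### 3.1 Sobolev inputs

**Theorem 3.** *Suppose Assumption 2 holds, and let $Q_*=\max_id_i/(n_i-k_i)$. Then*
$$E_N^{\rm sh}\le C(\log N)^{-1/Q_*}.$$
*If each $\mathcal X_i$ is a ball of $W^{n_i,\infty}$, then $E_N^{\rm deep}\ge c(\log N)^{-1/Q_*}$.*

**Theorem 4.** *Suppose Assumption 2 holds and $\max_iH_i(\varepsilon)\le C\varepsilon^{-Q}$ for some $Q>0$. Then*
$$E_N^{\rm sh}\le C(\log N)^{-1/Q}(\log\log N)^{1+2/Q}.$$
*If $\max_iH_i(\varepsilon)\ge c\varepsilon^{-Q}$ for small $\varepsilon$, then $E_N^{\rm deep}\ge c(\log N)^{-1/Q}$.*

In both upper bounds, the branch and trunk networks do not depend on $\mathcal G$. Both lower bounds remain valid for unbounded weights.

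**Remark 1.** Theorem 4 requires neither convexity nor good approximation by linear subspaces. For example, take $k=0$ and the unit ball of $W^{s,p}([-1,1]^d)$, where $s-d/p>1$. Its entropy has order $\varepsilon^{-d/s}$ [3], so one hidden layer attains the exponent $s/d$. Using only the Hölder regularity of this class gives at most $s/d-1/p$.

### 3.2 Inputs without Sobolev regularity

Let $\lambda=d_1=1$ and $k_1=0$. Consider bounded classes $\mathcal X\subset C[-1,1]$ with
$$H_1(\varepsilon)\le C\varepsilon^{-Q},\qquad|f(x)-f(y)|\le C\Big(\log\big(e+|x-y|^{-1}\big)\Big)^{-1/Q}\quad(f\in\mathcal X).\tag{3}$$

**Theorem 5.** *(a) Every such class satisfies*
$$E_N^{\rm deep}\le C(\log N)^{-1/Q},\qquad E_N^{\rm sh}\le C\Big(\frac{\log N}{\log\log N}\Big)^{-1/(Q^2+2Q)}.$$

*(b) For each $Q>2$ there is a compact class satisfying (3) for which*
$$E_N^{\rm sh}\ge c(\log N)^{-2/Q^2}(\log\log N)^{-1/Q}.$$
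*The lower bound holds for the single operator that sends $f$ to the constant function $\|f\|_\infty$.*

Thus the worst shallow exponent under (3) has order $Q^{-2}$ for $Q>2$, whereas deep networks always attain $Q^{-1}$.

## 4 Generalization Error

**Setting 1.** The data consist of $n$ independent, identically distributed blocks, one for each outer input. Each block has a fixed number of observations, which may be dependent. In every observation, $(f,z)$ has the same law $\mu$ on $\mathcal X\times\Omega_{\lambda+1}$. The labels are $\partial^\gamma\mathcal G(f)(z)$, $|\gamma|\le\ell$, plus centered noise of bounded variance that is independent of $(f,z)$.

This includes the hierarchical sampling of [22], with no growth condition on the inner sample sizes. Derivatives of networks use the convention $\sigma'(0)=0$.

**Corollary 1.** *Under the hypotheses of either upper bound in Section 3.1, denote that bound by $r(N)$. Freeze the corresponding branch and trunk networks at size $N=\lfloor n^c\rfloor$, with $c$ small. Let $\widehat{\mathcal G}$ minimize the empirical squared Sobolev loss over coefficients $|e|\le N$. Then, for all $\mathcal G\in\mathfrak G$,*
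$$\mathbb E\int\sum_{|\gamma|\le\ell}|\partial^\gamma(\widehat{\mathcal G}-\mathcal G)(f)(z)|^2\,d\mu\le C\,r(n)^2.$$

In particular, a convex least-squares problem attains the risk $O((\log n)^{-2/Q_*})$.

## 5 Proof of Main Results

### 5.1 Proof of Theorems 3 and 4

The construction has four steps, proved in Appendix A.

#### Step 1

We first encode each input by a vector in the maximum norm.

**Proposition 1 (Stable encoding).** *Under Assumption 2, for small $\varepsilon$ there is a linear map $\mathcal E_i$ into $\mathbb R^M$, with $M\le C\varepsilon^{-d_i/(n_i-k_i)}$, such that*
$$\|\mathcal E_if\|_\infty\le\|f\|_i\le C\big(\|\mathcal E_if\|_\infty+\varepsilon\|f\|_{W^{n_i,\infty}}\big).$$
*It samples a Chebyshev grid of at most $M$ points and applies a matrix with entries bounded by $M^C$.*

#### Step 2

A *hat product* at scale $\delta$ is a function $\prod_{l=1}^rh(x_{i_l}/\delta-b_l)$ on $\mathbb R^M$. Indices may repeat, and $r=0$ is allowed.

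**Proposition 2 (Partition of unity).** *Let $K\subset\mathbb R^M$ be covered by at most $e^H$ maximum-norm balls of radius $\delta$, where $H\ge1$. Put*
$$\Lambda=1+\lceil\log_2\max\{1,M/H\}\rceil.$$
*There are functions $\chi_s$ with the following properties.*

1. *On $K$, they are nonnegative and sum to one.*
2. *Each set $\{x\in K:\chi_s(x)>0\}$ is nonempty and has diameter at most $14\Lambda\delta$.*
3. *Each $\chi_s$ is a sum of hat products with signs $\pm1$, each having at most $32H\Lambda$ factors. The total number of terms over all $s$ is at most $\exp(CH\Lambda\log(2\Lambda))$.*

#### Step 3

**Proposition 3 (Shallow realization).** *Let $R\ge1$ and $0<\delta,\eta\le\frac12$. A hat product with $r$ factors can be approximated within $\eta$ on $[-R,R]^M$ by one hidden layer, with width and weights at most $((r+1)MR/(\delta\eta))^C$.*

#### Step 4

**Proposition 4 (Shallow trunk).** *For small $\varepsilon$ there are one-hidden-layer networks $\mathcal T_1,\dots,\mathcal T_P$, with $P$, widths and weights at most $\varepsilon^{-C}$, that have the following property. Every $u$ in the unit ball of $W^{\ell+1,\infty}(\Omega_{\lambda+1})$ has coefficients $|e_p|\le C$ such that*
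$$\Big|\partial^\gamma\Big(u-\sum_pe_p\mathcal T_p\Big)(x)\Big|\le\varepsilon\qquad\text{for all }x\in\Omega_{\lambda+1},\ |\gamma|\le\ell.$$

#### Upper bounds

Pad the encoders with zeros to a common dimension $M\le C\varepsilon^{-Q_*}$. Let $0<\delta\le\varepsilon$ and $H\ge\max\{1,H_1(\delta),\dots,H_\lambda(\delta)\}$. Apply Proposition 2 to each $\mathcal E_i\mathcal X_i$, obtaining functions $\chi_{i,s}$. Choose $f_{i,s}\in\mathcal X_i$ with $\chi_{i,s}(\mathcal E_if_{i,s})>0$.

If $\chi_{i,s}(\mathcal E_if_i)>0$, Proposition 1 gives $\|f_i-f_{i,s}\|_i\le C(\Lambda\delta+\varepsilon)$. Hence the convex combination
$$\sum_{s_1,\dots,s_\lambda}\prod_i\chi_{i,s_i}(\mathcal E_if_i)\ \mathcal G(f_{1,s_1},\dots,f_{\lambda,s_\lambda})\tag{4}$$
is within $C(\Lambda\delta+\varepsilon)$ of $\mathcal G(f)$ in $W^{\ell,\infty}$.

Replace each output in (4) by its trunk expansion. This adds at most $\varepsilon$ to the error, and each expansion has norm at most $2$.

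Next apply Proposition 3 to every hat product, with $\eta=\varepsilon\exp(-CH\Lambda\log(2\Lambda))$. Sums of shallow networks are shallow, and the encoder matrix can be absorbed into the first layer. We obtain shallow branches with $\sum_s|\mathcal B_{i,s}-\chi_{i,s}|\le\varepsilon$ on the input class. Substituting them adds at most $2((1+\varepsilon)^\lambda-1)$. Altogether,
$$\text{error}\le C(\varepsilon+\Lambda\delta),\qquad\log(\text{size})\le C\big(H\Lambda\log(2\Lambda)+\log(M/\delta)\big).\tag{5}$$

A ball of $W^{n,\infty}([-1,1]^d)$ has entropy of order $\varepsilon^{-d/(n-k)}$ in $W^{k,\infty}$. The upper estimate is [12] applied to the derivatives, and the lower estimate follows from disjoint bumps. For Theorem 3 we can therefore take $\delta=\varepsilon$ and $H=C\varepsilon^{-Q_*}\ge M$. Then $\Lambda=1$, the error is $O(\varepsilon)$, and $\log(\text{size})\le C\varepsilon^{-Q_*}$.

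For Theorem 4 take $\delta=\varepsilon/\log(1/\varepsilon)$ and $H=C\delta^{-Q}$. Since $\Lambda\le C\log(1/\varepsilon)$, the error is $O(\varepsilon)$ and
$$\log(\text{size})\le C\varepsilon^{-Q}(\log(1/\varepsilon))^{Q+2}.$$
Solving for $\varepsilon$ proves both upper bounds.

#### Lower bounds

A maximal $\varepsilon$-separated subset of $\mathcal X_i$ has at least $e^{H_i(\varepsilon)}$ points. Any assignment of values $\pm\varepsilon/2$ to these points extends to a $1$-Lipschitz functional bounded by $\varepsilon/2$. Viewed as an operator with constant outputs, it belongs to $\mathfrak G$. So if $E_N^{\rm deep}<\varepsilon/2$, networks of size $N$ shatter this set, with the other inputs and the output point held fixed.

By [9], a class computed with $W$ real parameters and $t$ arithmetic operations and comparisons has VC dimension $O(Wt)$. One such program with $W,t\le N^C$ computes all our networks. It reads all Chebyshev grids with at most $N$ points and connects each neuron to all earlier ones in its subnetwork. Hence $H_i(\varepsilon)\le C\log N$ for every $i$. This fails when $\varepsilon$ is a small multiple of the asserted rate. ∎

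### 5.2 Proof of Theorem 5

**Part (a).** By (3), a Chebyshev grid with $M\le\exp(C\varepsilon^{-Q})$ points satisfies
$$\|f-g\|_\infty\le\|\mathcal D_mf-\mathcal D_mg\|_\infty+\varepsilon\qquad(f,g\in\mathcal X).$$
Thus (5) holds with $\mathcal E_1=\mathcal D_m$ and $\Lambda\le C\varepsilon^{-Q}$. Taking $\delta=\varepsilon^{Q+1}$ and $H=C\delta^{-Q}$ gives error $O(\varepsilon)$ and $\log(\text{size})\le C\varepsilon^{-Q(Q+2)}\log(1/\varepsilon)$. This is the shallow bound.

For deep networks, take a minimal $\varepsilon$-cover with centers $f_1,\dots,f_J$, and put
$$w_s(f)=\min\{1,\sigma(2-\|\mathcal D_mf-\mathcal D_mf_s\|_\infty/\varepsilon)\},\qquad\mathcal B_s=\max_{r\le s}w_r-\max_{r<s}w_r,$$
with the empty maximum equal to zero. These are ReLU networks of size polynomial in $J$, $M$ and $1/\varepsilon$. They form a partition of unity on $\mathcal X$, and $\mathcal B_s(f)>0$ implies $\|f-f_s\|_\infty\le3\varepsilon$. Formula (4) and Proposition 4 give the deep bound.

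**Part (b).** A *cosine mixture of mass $A$* on a finite-dimensional space is a function
$$G(f)=\int\cos(\xi(f)+\theta)\,d\nu(\xi,\theta),$$
where $\xi$ ranges over real linear functionals and $\nu$ is a signed measure of total variation $A$. Appendix B constructs the following sets.

**Proposition 5 (Hard sets).** *Fix $Q>2$. For every large integer $T$ there is a compact set $K_T\ni0$ in a finite-dimensional subspace of $C[-1,1]$ with these properties.*

1. *Its elements have norm at most $T+2$ and Lipschitz constant at most $e^{CT\log T}$.*
2. *Its entropy at every scale $\eta>0$ is at most $CT^{Q+1}(\log T)\,\eta^{-Q}$.*
3. *Every cosine mixture within $T/8$ of $\|f\|_\infty$ on $K_T$ has mass at least $\exp(cT^{Q/2})$.*

Set $\delta_T=(T^{Q+1}\log T)^{-1/Q}$ and $\mathcal X=\bigcup_{T\ge T_0}\delta_TK_T$. Since $T\delta_T=(T\log T)^{-1/Q}\to0$, this class is compact, and it lies in the unit ball when $T_0$ is large. All but $O(\varepsilon^{-Q})$ of its pieces lie in the $\varepsilon$-ball about zero. Each remaining piece has entropy $O(\varepsilon^{-Q})$. This proves the first condition in (3).

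For $f\in\delta_TK_T$ and $r=|x-y|$, we have
$$|f(x)-f(y)|\le\min\{C(T\log T)^{-1/Q},\ e^{C_1T\log T}r\}.$$
If $\log(1/r)\le2C_1T\log T$, the first term gives the second condition in (3). Otherwise the second term is at most $\sqrt r$, which also suffices.

Now evaluate a shallow operator of size $N$ at the output point $0$. The result is $b+\sum_jc_j\sigma(t_j(f))$, where $|b|+\sum_j|c_j|\le N^C$ and the affine functionals $t_j$ are bounded by $R=2N^2$ on $\mathcal X$. For $|t|\le R$ we have $\sigma(t)=R\,h(t/R-1)$. By (2), the result agrees on $\delta_TK_T$ with a cosine mixture of mass at most $N^C$.

If its error is at most $T\delta_T/8$, rescaling and Proposition 5 give $N^C/\delta_T\ge\exp(cT^{Q/2})$. This is false for $T=\lceil C_2(\log N)^{2/Q}\rceil$ with $C_2$ large. The error therefore exceeds $(T\log T)^{-1/Q}/8$, as claimed. ∎

### 5.3 Proof of Corollary 1

Up to terms independent of $e$, the empirical loss is $e^\top\widehat Ae-2\widehat b^\top e$, and the population risk is $e^\top(\mathbb E\widehat A)e-2(\mathbb E\widehat b)^\top e$. The arrays $\widehat A,\widehat b$ have at most $N^C$ entries. Each entry is an average of $n$ independent block means with variance at most $N^C$. The expected supremum of the difference over $|e|\le N$ is therefore at most $N^Cn^{-1/2}$.

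Comparing the minimizer with the approximant of Section 5.1 bounds the expected risk by $Cr(N)^2+2N^Cn^{-1/2}$. For small $c$, the second term is $O(n^{-1/4})$, and $r(N)\le Cr(n)$. ∎

## 6 Conclusion

On Sobolev balls, the rate of [22] improves to the optimal one with a single hidden layer and the same Chebyshev sampling scheme. On subsets of Sobolev balls with polynomial entropy growth, depth does not improve the worst-case exponent. With only a logarithmic modulus of continuity, it can. These conclusions concern the whole Lipschitz class, and individual operators on Sobolev balls may still benefit from depth.

Three questions remain open. First, we do not know whether Theorem 4 needs any power of $\log\log N$. Second, Theorem 5 locates the worst shallow exponent only between $1/(Q^2+2Q)$ and $2/Q^2$, and gives no separation for $Q\le2$. Third, its lower bound uses the polynomial bound on the weights.

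## Appendix A. Proofs for Approximation Error

### A.1 Proofs in Step 1

Drop the index $i$. Every closed subinterval of $[-1,1]$ of length $\pi/(m+1)$ contains a Chebyshev node. Partition $\Omega$ into equal cubes of side comparable to $1/m$, large enough that each edge splits into $2n-1$ equal intervals of at least this length. Select a node in each odd-numbered interval. Each cube $V$ then has a tensor subgrid of $n^d$ nodes with spacing at least $c/m$.

Let $I_V$ be interpolation on this subgrid, with degree at most $n-1$ in each variable. For $s\in\{k,n\}$,
$$\|f-I_Vf\|_{W^{k,\infty}(V)}\le Cm^{k-s}\|f\|_{W^{s,\infty}(V)}.\tag{6}$$
Indeed, $I_V$ reproduces the Taylor polynomial of degree $s-1$, taken to be zero if $s=0$. For $j\le k$, the $j$th derivatives of the remainder are $O(m^{j-s}\|f\|_{W^{s,\infty}})$, and those of the Lagrange basis are $O(m^j)$.

Let $\mathcal Ef$ list the values of $\partial^\gamma I_Vf$ at the selected nodes, for all $V$ and $|\gamma|\le k$. This uses $O(m^d)$ coordinates and matrix entries of size $O(m^k)$. Since $\partial^\gamma I_Vf$ equals its own interpolant, $\|\mathcal Ef\|_\infty$ is comparable to $\max_V\|I_Vf\|_{W^{k,\infty}(V)}$.

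After multiplying $\mathcal E$ by a constant, (6) with $s=k$ gives the first inequality. The second follows from (6) with $s=n$ and $m\asymp\varepsilon^{-1/(n-k)}$. Padding with zeros ensures $M\ge(m+1)^d$. ∎

### A.2 Proofs in Step 2

Rescale so that $\delta=1$, and let $\mathcal C$ be the set of centers of the cover. For $c\in\mathbb R^M$, an integer $t\ge0$ and $s\ge0$, define
$$K(c,t,s)=\{x\in K:\ \#\{i:|x_i-c_i|>t\}\le s\}.$$

**Lemma 1.** *Let $s>0$. Put $s'=s/2$ if $s>8H$, and $s'=0$ otherwise. There are functions $\psi_z$ and vectors $c^z$ such that the $\psi_z$ form a nonnegative partition of unity on $K(c,t,s)$, and*
$$x\in K(c,t,s),\ \psi_z(x)>0\quad\Longrightarrow\quad x\in K(c^z,t+7,s').$$
*Together the $\psi_z$ consist of at most $e^{2H}(16t+48)^{16H}$ signed hat products, each with at most $32H$ factors.*

*Proof.* Let $\mathcal C_0$ consist of the centers within distance $1$ of some point of $K(c,t,s)$. For $a\in\mathcal C_0$, the set $D_a=\{i:|a_i-c_i|>t+1\}$ has at most $s$ elements. Define the soft threshold
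$$y_i(x)=\operatorname{sign}(x_i-c_i)\,\sigma(|x_i-c_i|-t-2).$$
If $\|x-a\|_\infty\le1$, then $y(x)$ is supported in $D_a$, and $\|y(x)-y(a)\|_\infty\le1$. For $a,b\in\mathcal C_0$, let $E_{ab}=\{i:|y_i(a)-y_i(b)|>4\}$.

*Choosing the coordinates.* We claim that some $U\subset\{1,\dots,M\}$ satisfies, for all $a,b\in\mathcal C_0$,
$$|U\cap D_a|\le16H,\qquad U\cap E_{ab}=\emptyset\ \Longrightarrow\ |E_{ab}|\le s'.\tag{7}$$
If $s\le8H$, take all coordinates. Otherwise include each coordinate independently with probability $8H/s$. A set with more than $s/2$ elements is missed with probability at most $e^{-4H}$. Also $\mathbb E\,2^{|U\cap D_a|}\le e^{8H}$, so
$$\mathbb P(|U\cap D_a|>16H)\le e^{8H}2^{-16H}\le e^{-3H}.$$
The total failure probability is at most $2e^{-2H}<1$, which proves the claim.

*The partition.* The functions
$$\Phi_z(x)=\prod_{i\in U}h(y_i(x)-z_i),\qquad z\in\mathbb Z^U,$$
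are nonnegative and sum to one. Call $z$ active if $\Phi_z(x)>0$ for some $x\in K(c,t,s)$. For any such $x$ and any center $a$ within distance $1$ of it,
$$\operatorname{supp}z\subset U\cap D_a,\qquad|z_i-y_i(a)|<2\quad(i\in U).\tag{8}$$
There are therefore at most $e^H4^{16H}$ active indices. For each, fix $b\in\mathcal C_0$ satisfying (8) in place of $a$, and set $c^z=c+y(b)$.

Let $x,a$ be as above. By (8), $U$ misses $E_{ab}$, so $|E_{ab}|\le s'$. For $i\notin E_{ab}$,
$$|x_i-c_i^z|\le|x_i-a_i|+|a_i-c_i-y_i(a)|+|y_i(a)-y_i(b)|\le1+(t+2)+4.$$
Thus $x\in K(c^z,t+7,s')$.

*A short formula.* Put $g_i(x)=1-h(y_i(x))$, which vanishes when $y_i(x)=0$. Expanding the factors with $z_i=0$ gives
$$\Phi_z(x)=\prod_{i\in\operatorname{supp}z}h(y_i(x)-z_i)\sum_{S\subset U\setminus\operatorname{supp}z}(-1)^{|S|}\prod_{i\in S}g_i(x).$$
For active $z$, define $\psi_z$ by keeping only the sets $S$ contained in some $U\cap D_a$ with $a\in\mathcal C_0$. All other terms vanish on $K(c,t,s)$, so $\psi_z=\Phi_z$ there. At most $e^H2^{16H}$ sets remain.

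For $z_i\ne0$, the factor $h(y_i(x)-z_i)$ is a translate of $h(x_i)$. The function $g_i$ is $1$ minus a sum of $2t+5$ such translates. Each retained term thus expands into at most $(2t+6)^{16H}$ signed hat products with at most $32H$ factors. Multiplying the three counts proves the lemma. ∎

To prove Proposition 2, start from $K=K(0,0,M)$ and apply Lemma 1 recursively to each resulting region. The third parameter reaches zero after at most $\Lambda$ rounds. For each sequence of choices, take the product of the corresponding functions $\psi_z$.

Fix $x\in K$. If a partial product is positive at $x$, then $x$ lies in the region where the next factors form a nonnegative partition of unity. If it is zero, all its continuations vanish. By induction, the full products form a nonnegative partition of unity on $K$. On $K$, each is positive only within distance $7\Lambda$ of its final center.

Discard the products that vanish on $K$. The bounds of Lemma 1 with $t\le7\Lambda$, combined over the rounds, give the third assertion. ∎

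### A.3 Proofs in Step 3

The case $r=0$ is trivial. Otherwise take independent copies $\omega_l$ of $\omega$. By (2), the hat product equals
$$\mathbb E\cos\Big(\sum_{l=1}^r\omega_l(x_{i_l}/\delta-b_l)\Big).$$
Replace the integrand by zero if some $|\omega_l|>8r/\eta$. This changes the expectation by at most $\eta/4$. The new integrand is bounded by $1$ and is $W$-Lipschitz in the maximum norm, where $W=8r^2/(\delta\eta)$.

Take a net of $[-R,R]^M$ with radius $\eta/(8W)$ and at most $(1+8RW/\eta)^M$ points. By Hoeffding's inequality and a union bound, some average of $O(\eta^{-2}M\log(RW/\eta))$ samples is within $\eta/4$ of the expectation on the net. It is then within $\eta/2$ on the whole cube.

Reduce the phases modulo $2\pi$. Replace the cosine on $[-RW-2\pi,RW+2\pi]$ by its piecewise linear interpolant with mesh at most $\eta/4$. The result has one hidden layer, total error at most $\eta$, and the asserted size. ∎

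### A.4 Proofs in Step 4

Write $d=d_{\lambda+1}$. By Sobolev extension and a cutoff, $u$ extends to a $4$-periodic function with $W^{\ell+1,\infty}$ norm at most $C$. The tensor Jackson kernel of degree $O(1/\varepsilon)$ is a probability density whose first absolute moment can be made at most $c\varepsilon$ [7]. Derivatives of $u$ up to order $\ell$ are Lipschitz, so convolution with this kernel changes them by at most $\varepsilon/2$.

The convolution is a combination, with bounded coefficients, of $O(\varepsilon^{-d})$ fixed sines and cosines with frequencies $O(1/\varepsilon)$. Let $\mathcal T_p$ be these functions with the sine or cosine replaced by a piecewise linear interpolant of mesh $c\varepsilon^{d+2}$. The errors of the interpolant in value and in one-sided slope are at most the mesh, so the total additional error is at most $\varepsilon/2$.

Write each interpolant as $b+\sum_jc_j\sigma(t-t_j)$, with the first knot to the left of the relevant range. The convention $\sigma'(0)=0$ then selects the left slope, and the estimate holds at every point. ∎

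## Appendix B. Proof of Proposition 5

### B.1 Construction

Let $\eta_u$ be independent and uniform on $[-1,1]$. Since $|\sin t/t|\le e^{-c\min\{1,t^2\}}$, there is an absolute constant $c_0\in(0,1)$ such that every finite sum $V=\sum_ut_u\eta_u$ satisfies
$$1-|\mathbb Ee^{\mathrm iV}|\ge3c_0\min\{1,\mathbb EV^2\}.\tag{9}$$
Set
$$\kappa=T^{(Q+2)/(Q-2)},\quad L=\lceil\kappa^2T^{Q+1}\rceil,\quad\rho=c_0\kappa^{-2},\quad q=\lceil eL\rho\rceil,\quad S=T+2q.$$
For large $T$,
$$\kappa\ge2,\qquad2L\le\kappa^Q,\qquad L\rho\ge c_0T^{Q+1},\qquad S\le CT^{Q+1}.$$

Take the complete $2L$-ary tree of height $T$, and group the children of each internal node into $L$ pairs. Write $|v|$ for the depth of $v$, and $u\succ v$ if $u$ is a strict descendant of $v$.

Give the root the plateau $[-1,1]$. Divide each node's plateau into $2L$ equal intervals, one per child. For a child $w$, let $\varphi_w$ be the trapezoid supported on its interval and equal to $1$ on the middle third, which becomes its plateau. Incomparable nodes have supports with disjoint interiors. Let $\pi_v$ be the sum of the $\varphi_w$ along the path from the root to $v$, excluding the root. Then $\|\pi_v\|_\infty=|v|$.

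A *side node* of $v$ is a node off this path whose parent is on it. In particular, the children of $v$ are side nodes. There are at most $2LT$ side nodes, and they are pairwise incomparable. Let $K_T$ consist of all functions
$$f=\pi_v+\sum_{w\text{ side node of }v}a_w\sum_{u\succeq w}\kappa^{|w|-|u|}c_u\varphi_u,\tag{10}$$
where $v$ is any node, $|c_u|\le1$, $a_w\in\{1,\kappa^{-1}\}$, and at most $S$ of the $a_w$ equal $1$. This set is compact and contains zero. The double sum has norm at most $2$, so
$$\big|\|f\|_\infty-|v|\big|\le2.\tag{11}$$
Each trapezoid has slope at most $(6L)^T$, and at most $T$ are nonzero at any point. This proves the first assertion.

### B.2 Entropy

For $\eta>T+2$, one ball suffices. For $4\le\eta\le T+2$, the functions $\pi_v$ form a cover, and the logarithm of their number is
$$O(T\log T)\le CT^{Q+1}(\log T)\eta^{-Q}.$$

For $\eta<4$, choose $J\ge0$ with $4\kappa^{-J-1}\le\eta<4\kappa^{-J}$. There are at most $(2L)^{T+1}(2LT+1)^S\le e^{CS\log T}$ choices of $v$ and $(a_w)$. Fix one, and say that $u$ has level $j$ if its coefficient in (10) is $\kappa^{-j}c_u$. Nodes of one level are pairwise incomparable, and level $j$ has at most $(S+T)(2L)^j$ nodes.

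Discard the levels above $J$. Round the coefficients at level $j\le J$ toward zero, to multiples of $2^{j-J}\kappa^{-J-1}$. Each of these two operations changes $f$ by at most $2\kappa^{-J-1}$, and the result stays in $K_T$. The logarithm of the number of results is at most
$$CS\log T\sum_{j=0}^J(J-j+1)(2L)^j\le CS(\log T)\kappa^{JQ}\le CT^{Q+1}(\log T)\eta^{-Q}.$$
Adding the cost $CS\log T$ of the initial choice proves the second assertion.

### B.3 Lower bound on the mass

Let $D=\lfloor(c_0/8)^{1/2}T^{Q/2}\rfloor$. Suppose that a cosine mixture $G$ of mass $A\le2^D$ is within $T/8$ of $\|f\|_\infty$ on $K_T$. We will descend the tree while the mean of $G$ increases by at most $1/2$ per step.

Define the random function
$$Z_v=\sum_{u\succ v}\kappa^{|v|-|u|}\eta_u\varphi_u=\kappa^{-1}\sum_{w\text{ child of }v}(\eta_w\varphi_w+Z_w).$$
A *state at depth $t$* is a node $v$ with $|v|=t$, together with a deterministic function $g$ of the form (10) in which the terms for the children of $v$ are omitted and exactly $t$ of the $a_w$ equal $1$. Then $g+Z_v\in K_T$. The *value* of the state is $\mathbb EG(g+Z_v)$.

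We claim that a state at depth $t<T$ yields a state at depth $t+1$ whose value is larger by at most $1/2$. By (11), the root state has value at most $T/8+2$, and every state at depth $T$ has value at least $7T/8-2$. The claim thus gives a contradiction for $T>16$.

Fix a state $(v,g)$ at depth $t<T$. For the $j$th pair $(w,w')$ of children of $v$, put
$$X_j=\kappa^{-1}(\eta_w\varphi_w+\eta_{w'}\varphi_{w'}+Z_w+Z_{w'}),\qquad Y_j=\zeta_j(\varphi_w-\varphi_{w'})+Z_w+Z_{w'},$$
where the $\zeta_j$ are independent uniform signs. Independently for each $j$, let $W_j$ equal $Y_j$ with probability $p$ and $X_j$ otherwise. Define
$$\Gamma(p)=\mathbb EG\Big(g+\sum_{j=1}^LW_j\Big).$$
This is a polynomial in $p$, and $\Gamma(0)$ is the value of the state.

*A bound on a complex disc.* Fix a linear functional $\xi$, and put
$$\alpha_j=\mathbb Ee^{\mathrm i\xi(X_j)},\qquad\beta_j=\mathbb Ee^{\mathrm i\xi(Y_j)},\qquad s_j=\mathbb E\,\xi(X_j)^2.$$
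By symmetry, $\alpha_j$ and $\beta_j$ are real. Since $\mathbb E\eta_u^2=1/3$, we have $\mathbb E\,\xi(Y_j)^2\le6\kappa^2s_j$. Hence both $1-\alpha_j$ and $1-\beta_j$ lie in $[0,\min\{2,3\kappa^2s_j\}]$. By (9),
$$|\beta_j-\alpha_j|\le3\kappa^2\min\{1,s_j\}\le(1-|\alpha_j|)/\rho.$$
It follows that $|\alpha_j+p(\beta_j-\alpha_j)|\le1$ for all complex $|p|\le\rho$. Since
$$\Gamma(p)=\int\cos(\xi(g)+\theta)\prod_j\big(\alpha_j+p(\beta_j-\alpha_j)\big)\,d\nu,$$
we obtain $|\Gamma(p)|\le A$ on this disc.

*A bound on a real interval.* Let $0\le p\le\rho/2$. The probability that at least $q$ pairs use $Y_j$ is at most $(eLp/q)^q\le2^{-q}$. Outside this event, $g+\sum_jW_j$ has the form (10) with the same node $v$. By (11),
$$|\Gamma(p)-t|\le T/8+2+(A+T)2^{-q}\le T/8+3.$$

*The derivative at zero.* Let $\Gamma_D$ be the Taylor polynomial of $\Gamma$ of degree $D$. Cauchy's estimates give $|\Gamma-\Gamma_D|\le A2^{-D}\le1$ on $[0,\rho/2]$, so $|\Gamma_D-t|\le T$ there.

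Markov's inequality [7] states that a polynomial of degree $D$ bounded by $B$ on an interval of length $a$ has derivative at most $2D^2B/a$ in absolute value there. Therefore
$$\frac{\Gamma'(0)}L=\frac{\Gamma_D'(0)}L\le\frac{4D^2T}{L\rho}\le\frac12.$$

*The next state.* Differentiating the definition of $\Gamma$ gives
$$\Gamma'(0)=\sum_{j=1}^L\Big[\mathbb EG\Big(g+Y_j+\sum_{j'\ne j}X_{j'}\Big)-\Gamma(0)\Big].$$
For some $j$ the bracket is at most $1/2$. Fix a value of $\zeta_j$ for which the conditional expectation is at most $\Gamma(0)+1/2$, and let $v'$ be the member of the pair whose coefficient is $+1$. Then fix all $\eta_u$ other than those with $u\succ v'$, preserving this inequality.

The random function now has the form $g'+Z_{v'}$. The path has gained $v'$, its partner is a side node with $a_w=1$, and its other siblings have $a_w=\kappa^{-1}$. Thus $(v',g')$ is the required state.

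This proves the claim. Hence $A>2^D$, which is the third assertion. ∎
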